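# A Short Proof of the Worst-Case Complexity of DEC-MDPs With and Without Polynomial Encodings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of planning for a team of agents depends on how much the agents have to remember. Shen, Becker and Lesser stated that decentralized MDPs are NP-complete when their interaction histories have encodings of polynomial size, and harder than NP otherwise. We give short, direct proofs for two agents, a finite horizon, and encodings that are updated one observation at a time. For each integer $c\ge 1$, the class of all problems with an encoding of size at most $c|S|^c$, where $S$ is the state set, is NP-complete. The class of all remaining problems is NEXP-hard, and hence not in NP. The main simplification is a tiling reduction that does without the echo phase and spot checks of the standard one. We also show that the qualifications are needed. The first claim is false if an encoding may be an arbitrary function of the history, and the second is false if it is asserted of every class that lacks a polynomial encoding.

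**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** DEC-MDP, Encoding, NP-completeness, NEXP-hardness

## 1. INTRODUCTION

Cooperating agents often have to act on different information. In a decentralized MDP (DEC-MDP) their observations together identify the state, but each agent sees only its own. Optimal planning in this model is NEXP-complete [3], while some restricted versions are NP-complete [2, 7]. Shen, Becker and Lesser [14] proposed to explain the gap by the size of an *encoding*, a summary of each agent's history that suffices for optimal behavior. Their main result has two halves: polynomially encodable problems are NP-complete (their Theorem 2), and the others are harder than NP (their Theorem 3).

This paper proves both halves without using any earlier result about MDPs or team decisions. Two points in the original statement must first be made precise.

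- We require the next code to be determined by the current code and the new observation. The definition in [14] does not say this, but the verifier in [14] relies on it when it builds a transition graph on states and codes. Without the requirement, the first half is false.
- We prove the second half as a worst-case statement about the class of all problems that exceed a given polynomial bound. It can also be read as saying that *every* class without a polynomial encoding lies outside NP. We do not prove that version, because it is false.

The closest earlier proof of the first half is the one in [14]. It obtains hardness from the team decision problem of Papadimitriou and Tsitsiklis [11], whose NP-hardness is already the one-decision case of the claim. We replace that dependence with a few lines based on the known two-player coloring game [5, Section 4.1]. For membership in NP we keep the idea of [14], which is the usual evaluation of a finite controller on a product state space [9], and write it as one recurrence.

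For the second half, the argument in [14] assumes that an NP certificate must be a policy, so a different proof is needed. Any proof shows in particular that two-agent DEC-MDPs are not in NP. The proofs of this fact known to us follow Bernstein, Givan, Immerman and Zilberstein [3]; see also [1]. The conference version [4] deals two grid positions to the agents bit by bit and asks each agent for a tile. The relation between the positions is hidden from both agents, which a DEC-MDP does not permit, and [4] left the two-agent case open. The solution in [3] has the agents echo their positions after choosing tiles. It checks each echo against a stored random bit and proves that the agents cannot lie undetected.

We keep the bitwise dealing of [4] but need none of these additions. One agent is told a direction $p$, the other is told a bit $q$, and their positions differ by $qp$. The relation between the positions is then jointly observed from the start. Letting a product of private inputs select the test is familiar from the CHSH game [5, Section 3.1], though we have not seen it used in this reduction.

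Section 2 fixes the model, and Section 3 contains the two proofs. Section 4, on which the proofs do not depend, gives the counterexamples to the broader readings. Section 5 concludes.

## 2. FORMAL MODELS

**Definition 1.** *A two-agent **DEC-MDP** $M$ consists of:*

- *a finite state set $S$, a start state $s_0$, and a horizon $T$;*
- *finite action sets $A_1,A_2$ and observation sets $\Omega_1,\Omega_2$;*
- *transition probabilities $P(s'\mid s,a)$ and rewards $R(s,a,s')$, where $a=(a_1,a_2)$;*
- *observation probabilities $O(o\mid s,a,s')$, where $o=(o_1,o_2)$.*

*It must be jointly fully observable: any pair $o$ that can occur determines the new state $s'$.*

A policy for agent $i$ maps its observation histories to $A_i$. The value of a pair of policies is the expected total reward over $T$ steps, and $\mathrm{val}(M)$ is the largest value. The input lists all tables explicitly, with rational entries in binary. The horizon is in unary, which covers the convention $T=O(|S|)$ of [14]. All the problems we construct have $T\le |S|$.

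In a **DEC-MDP-Com**, agent $i$ also chooses a message $\sigma_i$ at each step, at a cost. Regard $(a_i,\sigma_i)$ as its action and $(o_i,\sigma_{3-i})$ as its observation, and subtract the costs from the reward. This gives a DEC-MDP with the same states, policies and values. Conversely, a DEC-MDP is a DEC-MDP-Com whose only message is the free null message. It therefore suffices to treat DEC-MDPs. (If messages are given a half-step of their own, add a phase bit to the state. The verifier below still applies, since it does not use joint observability.)

To *decide* a class $\mathcal C$ is to determine whether $\mathrm{val}(M)\ge K$, given a rational $K$ and a problem $M$ promised to lie in $\mathcal C$. The class is in NP if some nondeterministic polynomial-time algorithm is correct on all such inputs. A hardness reduction must produce only members of $\mathcal C$.

The main proofs use three textbook facts.

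- Deciding whether a graph is 3-colorable is NP-complete [10].
- TILING is NEXP-complete ([10], as stated in [4]). Its input is a finite set $D$ of tiles, a tile $d_0\in D$, relations $H_{(1,0)},H_{(0,1)}\subseteq D^2$, and an integer $N\ge1$ in binary. Put $Q=\{0,\dots,N-1\}^2$. The question is whether some $f:Q\to D$ has $f(0,0)=d_0$ and $(f(x),f(x+p))\in H_p$ whenever $p\in\{(1,0),(0,1)\}$ and $x,x+p\in Q$.
- $\mathrm{NP}\subsetneq\mathrm{NEXP}$, by the nondeterministic time hierarchy theorem [13].

## 3. POLYNOMIALLY ENCODABLE INTERACTIONS

**Definition 2** (adapted from [14]). *A **controller** for agent $i$ consists of a finite set $E_i$ of codes, an initial code $e_i^0$, an update rule $u_i:E_i\times\Omega_i\to E_i$, and an action rule $\alpha_i:E_i\to A_i$. With code $e$, the agent takes action $\alpha_i(e)$, observes $o_i$, and changes its code to $u_i(e,o_i)$. If two controllers together attain $\mathrm{val}(M)$, their codes and update rules form an **encoding** of $M$, of size $\max(|E_1|,|E_2|)$.*

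The code may include the time, or the last synchronized state, which [14] passes to the policy separately. Under the conventions of [14], each multiplies the size by $O(|S|)$.

**Definition 3.** *For an integer $c\ge1$, let $\mathcal E_c$ be the class of problems that have an encoding of size at most $c|S|^c$. A class is **polynomially encodable** if it is contained in some $\mathcal E_c$.*

The encoding only has to exist. It is not part of the input, and it need not be easy to find.

In all our constructions, transitions ignore the actions, and observations are functions of the state just entered. The start state has its own observation symbol, and unspecified rewards are 0. A *penalty* is a reward of $-1$. When the only nonzero rewards are penalties, $\mathrm{val}(M)\ge0$ holds exactly when some pair of policies avoids them on every possible run.

**Theorem 1.** *With encodings as in Definition 2, deciding any polynomially encodable class of DEC-MDPs or DEC-MDP-Coms is in NP. For every $c\ge1$, deciding $\mathcal E_c$ is NP-complete.*

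**Proof.** (1) *Membership.* Given $M\in\mathcal E_c$, guess two controllers with at most $c|S|^c$ codes each. Their expected reward over $t$ steps, from state $s$ and codes $e=(e_1,e_2)$, satisfies $v_0=0$ and

$$v_{t+1}(s,e)=\sum_{s',o}P(s'\mid s,a)\,O(o\mid s,a,s')\,\big[R(s,a,s')+v_t(s',e')\big],$$

where $a_i=\alpha_i(e_i)$ and $e_i'=u_i(e_i,o_i)$. Compute this table and accept if $v_T(s_0,e^0)\ge K$. No guess has value above $\mathrm{val}(M)$ and some guess attains it, so the algorithm is correct.

The table has polynomially many entries. If $L$ is the product of the denominators in the input, then $L^{2t+1}v_t$ is an integer and $|v_t|\le t\max|R|$. Each entry therefore has polynomially many bits.

(2) *Hardness.* Given a graph with vertex set $V$, take $S=\{s_0\}\cup V^2$ and $T=2$. The first step moves to a uniformly random absorbing state $(x,y)\in V^2$. Agent 1 observes $x$ and agent 2 observes $y$. In the second step each names one of three colors. They are penalized if $x=y$ and the colors differ, or if $xy$ is an edge and the colors agree.

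Avoiding the first penalty means using the same coloring of $V$. Avoiding the second then means that this coloring is proper. So $\mathrm{val}(M)\ge0$ exactly when the graph is 3-colorable. The latest observation is an encoding of size $|V|+1\le|S|$, so $M\in\mathcal E_1\subseteq\mathcal E_c$. □

The second proof plays a similar game on a grid that is too large to store in the state.

**Theorem 2.** *For every $c\ge1$, deciding the class of all DEC-MDPs, or all DEC-MDP-Coms, outside $\mathcal E_c$ is NEXP-hard. In particular, it is not in NP.*

**Proof.** We (1) turn a TILING instance into a game, (2) realize the game as a DEC-MDP, and (3) append a stage that rules out small encodings.

(1) *The game.* Let $n$ be the bit length of $N$, so that $N<2^n$. Let $H_{(0,0)}$ be the equality relation on $D$. Draw independently and uniformly

$$x\in\{0,\dots,2^n-1\}^2,\qquad p\in\{(0,0),(1,0),(0,1)\},\qquad q\in\{0,1\},$$

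and put $y=x+qp$. Coordinates are added modulo $2^n$, and no wraparound occurs when $x\in Q$. Agent 1 learns $(p,x)$ and names a tile $a_1$. Agent 2 learns $(q,y)$ and names a tile $a_2$. They are penalized unless both of the following hold:

- (a) if $x=(0,0)$, then $a_1=d_0$;
- (b) if $x,y\in Q$, then $(a_1,a_2)\in H_{qp}$.

If $f$ is a tiling, extend it arbitrarily outside $Q$. The answers $f(x)$ and $f(y)$ are never penalized.

Conversely, suppose that answers $f_p(x)$ and $g_q(y)$ are never penalized. On $Q$, test (b) with $q=0$ gives $f_p=g_0$ for every $p$. With $q=1$ and $p=(0,0)$ it gives $f_{(0,0)}=g_1$. All five functions therefore agree on $Q$. Test (a) and the remaining cases of (b) say that this common function is a tiling.

(2) *The DEC-MDP.* Step 1 draws $p$ and $q$. Each step $t=1,\dots,n$ draws the $t$-th least significant bit of both coordinates of $x$. The state after step $t$ is $(q,w_t)$, where the record $w_t$ contains:

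- $t$ and $p$;
- the $t$-th bits of the coordinates of $x$ and $x+p$, and the two carries of this addition;
- a flag saying whether all bits of $x$ so far are zero;
- for each of the four coordinates $z$ of $x$ and $x+p$, a flag saying whether $(z\bmod 2^t)<(N\bmod 2^t)$.

Each record is computed from the previous one and the two new bits. Initially the carries are the coordinates of $p$, the zero flag is true, and the comparison flags are false. A comparison flag is unchanged if the new bit of $z$ equals the corresponding bit of $N$. Otherwise it records whether the bit of $z$ is the smaller one. There are $O(n)$ states, and the tables can be written in polynomial time.

Agent 1 observes $w_t$. Agent 2 observes $q$ and the $t$-th bits of $y$, which are those of $x$ if $q=0$ and those of $x+p$ if $q=1$. Together these observations determine the state.

The records do not involve $q$. After $n$ steps, agent 1's history thus determines, and is determined by, $(p,x)$. The same holds for agent 2's history and $(q,y)$. At step $n+1$ the agents name their tiles, and the process enters an end state that both observe. The state $(q,w_n)$ determines $qp$ and whether $x=(0,0)$, $x\in Q$ and $y\in Q$, so the reward at this step can apply tests (a) and (b). Hence $\mathrm{val}(M)\ge0$ exactly when a tiling exists.

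(3) *The recall stage.* This is the standard index problem of one-way communication complexity [8]. From the end state, continue for $k+2$ further steps. The first draws a uniform index $j\in\{1,\dots,k\}$, and each step $t\le k$ draws a fair bit $b_t$. The state holds the step number, $j$, the latest bit, and $b_j$ once it has been drawn. This adds $O(k^2)$ states.

Agent 1 observes the whole state, so joint full observability is preserved. Agent 2 observes only $b_t$ at step $t\le k$, and $j$ at step $k+1$. At step $k+2$ it names a bit and is penalized unless that bit is $b_j$. Formally, its action set becomes $D\times\{0,1\}$, and each stage reads its own component.

The last action affects nothing but this penalty, and agent 2 can always choose it correctly from its history. So the optimal value is unchanged, and every optimal pair of policies answers correctly on every possible run.

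Now take optimal controllers and fix an outcome of the tiling stage. Suppose two different strings $b,b'\in\{0,1\}^k$ leave agent 2 with the same code. On an index $j$ with $b_j\ne b'_j$, it gives the same answer for both strings, and one answer is wrong. Therefore $|E_2|\ge2^k$.

For $k\ge n$ the whole problem has $O(k^2)$ states, with an absolute implied constant. Choosing $k=\max(n,k_c)$, for a large enough constant $k_c$, gives $2^k>c|S|^c$. We have reduced TILING in polynomial time to problems outside $\mathcal E_c$. An NP algorithm for that class would give $\mathrm{NEXP}\subseteq\mathrm{NP}$, which is false. □

## 4. EXAMPLES THAT DELIMIT THE THEOREMS

This section justifies the two points of interpretation made in the introduction.

### 4.1 Encodings Without an Update Rule

The two protocols studied in [14] use the current local state and the time as a code, together with the last synchronized state when there is communication. These codes are updated step by step, as Definition 2 requires. Suppose that we instead allow a code to be any function of the history.

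**Theorem 3.** *If codes may be arbitrary functions of the history, the membership claim of Theorem 1 is false. If they may be any functions computable in polynomial time from the problem and the history, that claim implies $\mathrm{NP}=\mathrm{PP}$.*

**Proof.** For the first statement, encode each history by the action that a fixed optimal pair of policies takes there. This gives $E_i=A_i$. Take the problems from part (2) of the proof of Theorem 2, and add $|D|$ unreachable states, each with its own observation. They now have codes numbering at most $|S|$, and they still form a NEXP-hard class.

For the second statement we use the hidden random clause of Papadimitriou and Tsitsiklis [12]. Let $\varphi$ be a CNF formula with $k$ variables and $\ell$ clauses. The process draws a uniform clause and deals a uniform assignment $b$, one bit per step. The state holds the step number, the clause, the latest bit, and whether the clause is satisfied so far. Agent 1 observes the state and has a single action. Agent 2 observes only the bits, and then passes or bets. Passing pays 0. Betting pays 1 if the drawn clause is satisfied and $-\ell$ otherwise.

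Given $b$, a bet has expected reward 1 if $b$ satisfies $\varphi$, and at most $(\ell-1)/\ell-1<0$ otherwise. The single bit $\varphi(b)$ is thus an efficiently computable code that suffices for optimal play. The optimal value is the fraction of assignments that satisfy $\varphi$. Comparing the number of satisfying assignments of a formula with a given threshold is PP-complete [6], and the usual translation into CNF preserves that number. □

### 4.2 Large Encodings for Easy Problems

**Theorem 4.** *Among the classes of DEC-MDPs that are not polynomially encodable, there is one in P and one that is NP-complete.*

**Proof.** Take the recall stages by themselves, for $k=1,2,\dots$. They have $O(k^2)$ states and need at least $2^k$ codes, so they do not form a polynomially encodable class. Each has optimal value 0, so deciding the class amounts to testing whether $K\le0$.

Now add the coloring problems from Theorem 1. These are recognized by their horizon $T=2$. The enlarged class is NP-complete and is still not polynomially encodable. □

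The size of the smallest encoding thus determines whether optimal controllers are short enough to serve as certificates. It does not exclude certificates of other kinds.

## 5. CONCLUSIONS

For two-agent, finite-horizon problems with encodings updated step by step, the class $\mathcal E_c$ is NP-complete and its complement is NEXP-hard. The first result needs one recurrence and a coloring game. The second needs a tiling game and a counting argument, and its proof is short because the offset $qp$ makes the game jointly observable without any echo from the agents.

Polynomial encodability is sufficient for membership in NP, but it is not necessary for an individual class. In our hard instances, moreover, the actions affect only the reward. Correlated observations and a shared objective are already enough for NEXP-hardness.
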